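# Positive Data Tree Rewriting without a Bound on Simple Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genest, Muscholl and Wu proved that pattern reachability is decidable for positive data tree rewriting when documents have bounded depth and bounded simple paths. They suggested that arbitrary new values, in place of fresh ones, might give another decidable class. We determine when the path bound can be dropped, for every data domain with finitely many tests. For positive systems of bounded depth, with initial sets given by a DTD and a Boolean combination of patterns, reachability is decidable exactly when data constraints have decidable satisfiability and every test is a *disequation*, the complement of an equation in Srour's sense. The proof rests on a Higman–Kruskal theorem for data: trees are well-quasi-ordered by embeddings that respect ancestors and preserve tests if and only if all tests are disequations. We also classify systems that start without data, over domains that are ω-categorical or closed under complement. The suggested class is undecidable with tests $=$ and $\neq$, and decidable with $\neq$ alone.

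**Keywords:** active documents, data tree rewriting, well-quasi-orders, equationality, decidability.

## 1 Introduction

An active document is an XML tree that changes as the services embedded in it are called. Its size, the number of calls and the set of data values are all unbounded. Abiteboul, Segoufin and Vianu [2] made verification decidable by bounding the number of calls. Genest, Muscholl and Wu [11] removed that bound with their *data tree pattern rewriting systems* (DTPRS). They decide pattern reachability and termination under three restrictions: guards are positive, depth is bounded, and simple paths are bounded in the graph that links each data leaf to its value.

The third restriction excludes unbounded many-to-many relationships, such as the one between carts and products in the example of [11]. That paper closes by suggesting that another decidable class might arise if new variables took arbitrary values instead of fresh ones. We address the underlying question: *what may a service ask about its data, if nothing is assumed about how values are shared?*

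We answer it for every data domain given by finitely many relations, called tests. A test is a *disequation* if its truth table contains no arbitrarily large triangular submatrix with true diagonal. Examples are $x\ne y$, polynomial disequalities, and non-adjacency in a planar graph. Equality and order on an infinite set are not disequations. There are three main results.

First, pattern reachability for positive systems of bounded depth, with initial sets specified as in [11], is decidable if and only if satisfiability of data constraints is decidable and all tests are disequations (Theorem 5). Decidability survives the addition of fresh identifiers with equality tests, provided that paths through these identifiers alone are bounded. It also holds at unbounded depth if there are no identifiers, patterns use only descendant edges, and the initial set has no DTD (Theorem 4).

Second, data trees of unbounded depth are well-quasi-ordered, by embeddings that respect ancestors and preserve tests, exactly when all tests are disequations (Theorem 6). No symmetry or algebraic structure is assumed of the domain.

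Third, consider positive systems of bounded depth that start without data, over a domain that is ω-categorical or closed under complement. Reachability is decidable exactly when the domain is equivalent to one built from finitely many sorts and $\neq$ (Theorem 13). In particular, arbitrary values do not give decidability for the tests $=,\neq$ of [11], but they do for $\neq$ alone.

The second result is the main step. A test can relate leaves of different subtrees, so embeddings of subtrees cannot simply be combined, as they are in the proof of Kruskal's theorem. We pass to a limit tree and colour it with finitely many colours, in such a way that tests that can be satisfied separately can be satisfied together.

*Related work:* Bounded paths yield well-quasi-orders by Ding's theorem [8], which also underlies depth-bounded processes [19]. See [3] for recent complexity bounds on such models. Lasota [17] conjectured that well-quasi-ordering is the exact border of decidability for Petri nets over homogeneous data; see also [18]. Equality is always available in that setting, and tokens holding pairs already give undecidability. Our counter simulations use chains of pairs in the same way as [11, 17].

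Equations come from stability theory [21]. In algorithmic graph theory they appear as relations of bounded semi-ladder index [9]. Disequality guards are known to be manageable in programs with finitely many numeric variables [20].

Two lines of work are closest to Theorem 6. The topological Kruskal theorem [14] allows labels from a Noetherian space, but constrains one node at a time. Equivariant versions of Hilbert's basis theorem [6, 12, 13] do relate different nodes, and the case of Theorem 6 for polynomial disequalities, including $\neq$, should be regarded as a consequence of them. Their proofs use Gröbner bases, which are not available for general disequations. Our induction on the number of children follows the scheme of [15, 14].

*Organization of the paper:* Section 2 defines the model and Section 3 gives an example. Section 4 proves undecidability. Section 5 proves decidability and the well-quasi-ordering theorem. Section 6 treats systems that start without data.

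## 2 Definitions and notations

A *data domain* $\mathbb D=(D,R_1,\dots,R_k)$ is a nonempty set with finitely many relations, its *tests*. **Equality is available only if it is one of the tests.** A *data constraint* is a Boolean combination of atoms $R(X_1,\dots,X_r)$. It is *positive* if it uses only $\wedge$, $\vee$, true and false. The domain is *effective* if satisfiability of data constraints is decidable.

A *data tree* is a finite unordered rooted tree with tags from a finite alphabet. A leaf other than the root may carry a value from $D$ instead of a tag.

A *data tree pattern* (DTP) is a tree with child and descendant edges, together with a data constraint. Its nodes carry tags or a wildcard for tags. Its leaves may instead carry variables, each variable on at most one leaf. A *matching* sends root to root, respects edges and tags, sends variables to data leaves, and satisfies the constraint. It need not be injective. A *relative* DTP has a node *self* whose image is prescribed.

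A *query* $body\rightsquigarrow head$ consists of a relative DTP and a tree whose leaves may carry variables of the body, with repetitions. It returns one instance of the head for each matching of the body.

A *rule* has a *locator*, which is a DTP with a node *self*, and a *guard*, which is a Boolean combination of relative DTPs. To apply it, choose an injective matching of the locator at which the guard holds. The rule then deletes the subtrees at specified non-root nodes of the locator, renames specified tagged nodes, and appends forests below specified tagged nodes. The leaves of these forests may be tags, variables or queries. Guards and queries are evaluated in the old tree, relative to the image of *self*. A variable of an appended forest that does not occur in the locator is *new* and receives an **arbitrary** value.

A DTPRS is a finite set of rules. It is *positive* if its guards and all its data constraints are free of negation. We study two problems.

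- *Pattern reachability.* Given a positive DTPRS, a DTP $P$ with positive constraint and a set $\mathit{Init}$, can a tree matched by $P$ be reached from $\mathit{Init}$? Unless stated otherwise, $\mathit{Init}$ is given by a DTD and a Boolean combination of arbitrary DTPs.
- *Termination.* Are all runs from a given tree finite?

A DTD specifies the allowed root tags and, for each tag, a Boolean combination of conditions "at least $m$ children have symbol $b$", where $b$ is a tag or "data". An instance has *bounded depth* if it comes with a bound on the depth of all reachable trees. We omit the static invariant of [11], which is assumed there to be preserved by the rules. The class suggested in [11] consists of the positive systems of bounded depth over $(\mathbb N,=,\neq)$.

To include the decidable class of [11], we sometimes allow a second sort of data, *identifiers*. They are compared by $=$ and $\neq$, and new identifier variables receive distinct fresh values. The graph $G(T)$ consists of the tree $T$ and one vertex for each identifier, adjacent to the leaves that carry it. Values from $D$ contribute nothing to $G(T)$.

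### 2.1 Disequations

Split the arguments of a relation into two groups and write it as $R(\bar a;\bar b)$. A *staircase* is a sequence of pairs $(\bar a_i,\bar b_i)$ such that
$$R(\bar a_i;\bar b_i)\ \text{ for all } i,\qquad \neg R(\bar a_j;\bar b_i)\ \text{ for all } i<j.$$
The relation is a *disequation* if, for every split, its staircases have bounded length. Equivalently, its complement is an equation in the sense of [21] for every split. A domain is *disequational* if all its tests are disequations.

**Proposition 1.** *The following are disequations: unary relations; $x\ne y$; $p(\bar x)\neq0$ for a polynomial $p$ over a field; non-adjacency in a graph without a $K_{t,t}$ subgraph; and relations defined by positive constraints over disequations.*

*Proof.* If one group of the split is empty, staircases have length at most 1. A staircase of length 3 for $\neq$ would give $a_2=b_1=a_3=b_2$. For a polynomial, the matrix $(p(\bar a_j;\bar b_i))$ is triangular with nonzero diagonal, and its rank is at most the number of monomials of $p$. In any staircase the $\bar a_i$ are distinct, and so are the $\bar b_i$. Hence one of length $2t$ for non-adjacency gives a $K_{t,t}$. A long staircase for a disjunction contains a long one for a disjunct, by the pigeonhole principle. For conjunctions use Ramsey's theorem. ∎

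## 3 MailOrder example

In the shop of [11], customers fill carts with products from a catalog. A cart shares a product with a second cart, which shares another product with a third, and so on. To bound simple paths, [11] limits the number of carts, the number of products, or the contents of a cart.

These limits can be avoided by changing the representation. Let the stock hold one record for each physical item, with its product code and price as values in $(\mathbb N,\neq)$.

- *Add-Product* deletes an item from the stock and appends a copy to a cart. *Delete-Product* does the reverse.
- *Check-out* uses a query to copy the prices in a cart to its bill.
- *Discount* applies when a cart holds three items with pairwise different codes.
- *Refund* needs the approval of a clerk other than the one who packed the order.

Customer numbers remain identifiers. Each cart, order and customer record contains just one of them, so simple paths in $G(T)$ are bounded. Codes, prices and clerk names may be shared without limit, since they are only copied and tested with $\neq$. Theorem 4(a) therefore decides pattern reachability for this shop with any number of carts, products and items per cart.

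## 4 Undecidability

Suppose that a test $R(\bar a;\bar b)$ has staircases of every length. Call a tuple $n=(\bar a,\bar b)$ a *name*, and put
$$n\approx n'\iff R(\bar a;\bar b')\wedge R(\bar a';\bar b).$$
This is a symmetric positive constraint. Staircases give arbitrarily long sequences of names with
$$n_i\approx n_j\iff i=j.\tag{1}$$
A *record* $t(n)$ or $t(n,n')$ is a child of the root with tag $t$. It has one child for each coordinate. These children have distinct tags and each holds one data leaf. Trees made of records have depth 3.

**Proposition 2.** *If $\mathbb D$ is not disequational, or not effective, then pattern reachability over $\mathbb D$ is undecidable at depth 3.*

*Proof.* A data constraint is satisfiable exactly when some tree of depth 1 matches a DTP with that constraint. This settles the non-effective case, using a system without rules.

Now let $\approx$ be as above, and take a two-counter machine. The tag of the root holds its state. An initial tree has the initial state, one record each of the forms $zero(n)$, $c_1(n)$, $c_2(n)$, and any number of records $link(n,n')$. A DTD enforces this. Negated DTPs enforce the following conditions:

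- $\approx$ is an equivalence on the names in the tree;
- any two records $link(n,n')$, $link(m,m')$ satisfy $n\approx m\iff n'\approx m'$;
- the names in $c_1,c_2$ are equivalent to the one in $zero$, and no link ends in its class.

Starting from the class of $zero$, the links form a simple path of classes. Counter $i$ is the position of $c_i$ on this path. An increment finds a link whose first name is equivalent to that of $c_i$, and replaces $c_i$ by a record holding the second name. A decrement does the reverse. A zero test compares $c_i$ with $zero$.

These rules are positive and simulate the machine exactly, except that an increment blocks at the end of the path. By (1), the path can be arbitrarily long. So the halting state is reachable if and only if the machine halts. ∎

In many domains the rules can build the path themselves. A domain is *closed under complement* if the complement of every test is a test. A finite or countable domain is *ω-categorical* if its automorphism group has finitely many orbits on tuples of each length. We call it a *core* if, in addition, every orbit is defined by an existentially quantified conjunction of tests and equalities. For example, $(\mathbb Q,<)$ is a core.

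**Theorem 3.** *Let $\mathbb D$ be a core or closed under complement, and suppose that it is not disequational. Then pattern reachability from a one-node tree is undecidable at depth 3. Over $(\mathbb N,=,\neq)$, termination is undecidable too.*

*Proof.* We first give a way to *certify* $n\not\approx n'$ with positive rules. It must succeed on all pairs $(n_i,n_j)$, $i<j$, of arbitrarily long sequences satisfying (1). If $\mathbb D$ is closed under complement, $\not\approx$ is itself a positive constraint.

Let $\mathbb D$ be a core. By Ramsey's theorem there is an orbit $O$ such that arbitrarily long sequences satisfy (1) and $(n_i,n_j)\in O$ for all $i<j$. Every pair in $O$ satisfies $n\not\approx n'$. In the definition of $O$, eliminate by substitution the equalities that involve quantified variables. The definition becomes $\varepsilon\wedge\exists\bar z\,\chi$, where $\chi$ is a conjunction of tests and $\varepsilon$ is a conjunction of equalities between coordinates of $n,n'$.

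Call a coordinate $s$ *fixed* if $n[s]=n'[s]$ on $O$. Suppose $n[s]=n'[t]$ on $O$. Three terms of a sequence as above give
$$n_0[s]=n_2[t]=n_1[s]\qquad\text{and}\qquad n_1[t]=n_0[s]=n_2[t].$$
So $s$ and $t$ are fixed, and $n_1[s]=n_1[t]$. Thus $\varepsilon$ holds for any two names that agree on the fixed coordinates and satisfy the equalities that hold within $n_1$. The rules create only such names, by repeating variables in appended records and copying the fixed coordinates from $zero$. To certify a pair, one step creates values $\bar z$ and the next tests $\chi$.

The system first creates a name $n_0$ and stores it in $zero$, $c_1$, $c_2$ and a record $last$. It maintains links $(n_0,n_1),\dots,(n_{m-1},n_m)$ with $n_i\not\approx n_j$ for $i\ne j$, and keeps $n_m$ in $last$. To extend the path, it creates a candidate name, sets a cursor to $n_0$, and repeats these steps:

1. Certify the pair (cursor, candidate).
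2. Either move the cursor along a link, or test that it is equivalent to $last$ and append the candidate to the path, which ends the extension.

By the invariant, the cursor visits every $n_i$ before the candidate is appended. So the invariant is preserved. Suitable choices give paths of any length, after which the machine is simulated as in Proposition 2.

Over $(\mathbb N,=,\neq)$, perform exactly one extension before each instruction. Each extension takes finitely many steps and can succeed. Hence there is an infinite run if and only if the machine does not halt. ∎

## 5 Disequational domains

**Theorem 4.** *Let $\mathbb D$ be effective and disequational. Pattern reachability for positive DTPRS over $\mathbb D$ is decidable in each of the following cases.*

*(a) Identifiers are allowed, and a bound $K$ is given on the simple paths of $G(T)$ for all reachable $T$.*

*(b) There are no identifiers, all DTPs of the instance use only descendant edges, and $\mathit{Init}$ has no DTD. The depth may be unbounded.*

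*In both cases $\mathit{Init}$ may instead be a single tree without data.*

Without identifiers, the condition in (a) just says that the depth is bounded. Together with Proposition 2, this gives the classification.

**Theorem 5.** *For every data domain $\mathbb D$, pattern reachability for positive DTPRS of bounded depth over $\mathbb D$ is decidable if and only if $\mathbb D$ is effective and disequational.*

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has a term that is below a later term. Write $T\preceq T'$ if there is an injective map $\phi$ on nodes such that:

- $\phi$ preserves the root and the tags, and sends data leaves to data leaves;
- $u$ is an ancestor of $v$ if and only if $\phi(u)$ is an ancestor of $\phi(v)$;
- every test true of the values at leaves $v_1,\dots,v_r$, not necessarily distinct, is true of the values at $\phi(v_1),\dots,\phi(v_r)$.

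False tests may become true. This is why long paths and cycles need not give antichains.

**Theorem 6.** *The relation $\preceq$ is a wqo on data trees over $\mathbb D$, for every finite alphabet, if and only if $\mathbb D$ is disequational. The same holds for trees in which every node has both a tag and a value.*

We first derive Theorem 4 from Theorem 6, by the backward algorithm for well-structured systems [1, 10], as in [11]. Sections 5.2 and 5.3 prove Theorem 6.

### 5.1 Well-structure

We begin by removing the choice of new values. Attach to the root any number of *pool leaves* with arbitrary values. They never change and are invisible to DTPs and DTDs. Each new variable over $D$ now takes the value of some pool leaf. A finite run uses finitely many new values. So $P$ is reachable in the original system exactly when it is reachable from some initial tree with some pool. Embeddings must preserve whether a leaf belongs to the pool.

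In case (b), let $\mathcal T$ be the class of all trees. In case (a), let $\mathcal T$ consist of the trees whose graphs have simple paths of length at most $K+2$, which allows for the pool. In this case we strengthen $\preceq$: it must also preserve depth, identifier leaves, and equality and inequality of identifiers.

The stronger order is still a wqo on $\mathcal T$. Take a depth-first search tree of $G(T)$. It has depth at most $K+2$, and every edge of $G(T)$ joins a vertex to one of its ancestors in it. Label each vertex with its tag or sort, its depths in both trees (where defined), and the search depths of the ancestors adjacent to it. Keep the values from $D$, and put a dummy value elsewhere. An embedding of these search trees, as given by Theorem 6, preserves adjacency and non-adjacency in $G(T)$. It therefore gives the stronger embedding.

**Proposition 7.** *If $T\preceq T'$ and $T\to S$, then $T'\to S'$ for some $S'\succeq S$.*

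*Proof.* Let $\phi$ be the embedding. Composing with $\phi$ turns matchings of positive DTPs into matchings, and distinct matchings into distinct ones. Apply the same rule to $T'$, at the images of the locator and of the chosen pool leaves. A node $v$ is deleted or renamed exactly when $\phi(v)$ is.

Extend $\phi$ to the appended nodes, sending the instance of a head produced by a matching $\nu$ to the instance produced by $\phi\circ\nu$. Tags and ancestors are respected, as are depths and identifiers in case (a). Each value from $D$ in $S$ comes from a leaf $v$ of $T$, and the corresponding value in $S'$ comes from $\phi(v)$. So tests are preserved. ∎

A *restriction* of $T$ keeps a set of nodes containing the root, with the induced ancestor order. In case (a), the set must be closed under ancestors. The class $\mathcal T$ is closed under restrictions.

**Proposition 8.** *One can compute $c$ with the following property. If $T\in\mathcal T$, $T\to S$ and $S_0\preceq S$, then some restriction of $T$ with at most $c|S_0|$ nodes has a successor above $S_0$.*

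*Proof.* Keep the image of the locator, the chosen pool leaves, and one matching for each true DTP of the guard. For each node in the image of $S_0$, keep the node if it is old, and keep the matching that produced it if it comes from a query. In case (a), add ancestors. The same rule applies to this restriction, and its result contains the image of $S_0$. ∎

*Proof of Theorem 4.* Represent a tree by forgetting its data and recording which tests and identifier equalities hold among its leaves. This determines matchings, $\preceq$, and the representations of successors. Since $\mathbb D$ is effective, we can list the finitely many representations of each size.

Let $F_0$ consist of the trees of $\mathcal T$ matched by $P$, up to a size sufficient to hold a matching, with its ancestors in case (a). Obtain $F_{n+1}$ from $F_n$ by adding, for each $S_0\in F_n$, all trees of $\mathcal T$ of size at most $c|S_0|$ that have a successor above $S_0$. Stop when every member of $F_{n+1}$ is above a member of $F=F_n$. This happens because $\preceq$ is a wqo on $\mathcal T$.

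By Proposition 7, every tree above a member of $F$ can reach $P$. By Proposition 8 and backward induction, every tree on a run to $P$ inside $\mathcal T$ is above a member of $F$. It remains to decide whether some initial tree $T$, with a pool, is above some $S_0\in F$.

If so, there is a small one, by the usual argument [7]. Keep the image of $S_0$ and one matching of each DTP of $\mathit{Init}$ that holds in $T$. In case (a), add ancestors and then proceed from the root down: at each kept node and for each symbol, keep at least $m$ children with that symbol, or all of them if there are fewer. Here $m$ is the largest constant of the DTD.

This restriction satisfies the DTD and the same DTPs of $\mathit{Init}$ as $T$. Its size has a computable bound, so it can be found by enumeration. For a single initial tree, it suffices to enumerate pools of size at most $|S_0|$. ∎

### 5.2 Uniform colourings

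Assume that $\mathbb D$ is disequational. A *binary tree* is a finite nonempty tree in which every node has a tag, a value, and possibly a left child and a right child. We use the theorem of Higman [15] and Kruskal [16] in this form: binary trees without values, labelled from a finite set, are well-quasi-ordered by injective maps that preserve labels, lowest common ancestors, and the left and right descendant relations.

Let $\mathrm{HF}$ be the structure of hereditarily finite sets over the atoms $D$, with membership, a predicate for $D$, and the tests. Let $\mathbb M$ be its ultrapower by a nonprincipal ultrafilter on $\mathbb N$. Then $\mathbb M$ is an elementary extension of $\mathrm{HF}$. It is also *$\aleph_1$-saturated*: every countable, finitely satisfiable set of formulas with parameters is satisfiable [5].

Elements of $\mathbb M$ are called *internal*. By elementarity, definable subsets of an internal set are internal, and definable choices indexed by an internal set can be made by an internal function. Staircases in $\mathbb M$ obey the same bounds as in $\mathbb D$.

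Until the proof of Theorem 6, a *tree* is a binary tree in the sense of $\mathbb M$. Seen from outside, it may be infinite. The word "finite" keeps its ordinary meaning. Tuples of nodes are finite and nonempty.

Close a tuple $\bar x$ of nodes under lowest common ancestors. The left and right descendant relations make the closure a finite binary tree. Its isomorphism type, with the tags and the positions of the $x_i$ but without values, is the *shape* of $\bar x$. If nodes are coloured, the *coloured shape* also records the colours on the closure.

A *demand* $\delta$ is an atom $R(t_1,\dots,t_r)$ in which each $t_j$ is either an index of a tuple or a parameter (a value in $\mathbb M$), with at least one index. A tuple *meets* $\delta$ if the atom is true of the values at its nodes. We write $\bar x|\delta$ for the subtuple on the indices used by $\delta$.

A *request* is a shape together with a finite set of demands. A tree *grants* it if some tuple of that shape meets all the demands. The *format* of a demand or request is obtained by replacing its parameters by variables. For a fixed format, granting is a first-order property of the tree and the parameters.

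Let $Z$ be an internal set of trees. A *colouring* of $Z$ is an internal function that colours the nodes of each member, using finitely many colours in all. Let $\bar x$ be a tuple in a member of $Z$. A *witness* for $\delta$ at $\bar x$ is a tuple, in any member, that has the coloured shape of $\bar x|\delta$ and meets $\delta$. The colouring is *uniform* if:

> whenever each demand in a finite set $\Delta$ has a witness at $\bar x$, some member of $Z$ grants the request $(\mathrm{shape}(\bar x),\Delta)$.

The granting tuple need not have the colours of $\bar x$. A tree $S$ is *tame* if $\{S\}$ has a uniform colouring.

**Lemma 9.** *Let $Z$ be an internal set of tame trees.*

1. *$Z$ has a uniform colouring.*
2. *There are no trees $S_0,S_1,\ldots\in Z$ and requests $\rho_0,\rho_1,\dots$ such that each $S_n$ grants $\rho_n$ but no $\rho_m$ with $m<n$.*

*Proof.* Let $M$ be any countable elementary substructure of $\mathbb M$ with $Z\in M$. Fix $S\in Z$, not necessarily in $M$, and a uniform colouring $\lambda$ of it. We construct a formula $\theta_S(S',\lambda')$ with parameters in $M$ that is true of $(S,\lambda)$. It says that $\lambda'$ colours $S'$ with the colours of $\lambda$, and imposes two conditions.

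(i) Every coloured shape in $(S',\lambda')$ occurs in $(S,\lambda)$. By the Higman–Kruskal theorem, this amounts to forbidding finitely many coloured shapes.

(ii) Consider a format $\delta(\bar y)$ of a demand, and a coloured shape $\sigma$ on its indices. Up to renaming there are finitely many such pairs. Let
$$Y=\{\bar b\text{ in }M:\text{ no tuple of coloured shape }\sigma\text{ in }S\text{ meets }\delta(\bar b)\}.$$
There is a finite $Y_0\subseteq Y$ such that any tuple of values in $\mathbb M$ that satisfies $\delta(\bar b)$ for some $\bar b\in Y$ does so for some $\bar b\in Y_0$. Otherwise we could choose, one after another, $\bar b_j\in Y$ and $\bar a_j$ satisfying $\delta(\bar b_j)$ but no earlier $\delta(\bar b_i)$. That would be an infinite staircase. The formula says that no tuple of coloured shape $\sigma$ in $S'$ meets $\delta(\bar b)$ for $\bar b\in Y_0$.

These conditions have the following consequence.

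> $(*)$ Let $\bar x$ lie in a coloured tree satisfying $\theta_S$. Let $\Delta$ be a finite set of demands with parameters in $M$, each having a witness at $\bar x$ in some coloured tree satisfying $\theta_S$. Then $S$ grants $(\mathrm{shape}(\bar x),\Delta)$.

Indeed, by (i) the coloured shape of $\bar x$ occurs in $S$. By (ii), the parameters of each demand lie outside the corresponding set $Y$, so the demand has a witness in $S$. Now apply the uniformity of $\lambda$.

*Part 1.* The formulas $\exists\lambda'\,\theta_S$ cover $Z$, and there are only countably many formulas over $M$. By saturation, finitely many of them cover $Z$, say those of $S^1,\dots,S^t$. Choose an internal function that assigns to each $S'\in Z$ an index $i$ and a colouring $\lambda'$ with $\theta_{S^i}(S',\lambda')$. By elementarity it can be chosen in $M$. Colour a node $v$ of $S'$ by $(i,\lambda'(v))$.

A tuple and its witnesses then lie in trees with the same index $i$. So $(*)$ proves uniformity for demands with parameters in $M$. For a fixed coloured shape and format, uniformity is a statement $\forall\bar y\,\psi(\bar y)$, where $\psi$ has parameters in $M$. We have shown that $\psi(\bar b)$ holds for all $\bar b$ in $M$. By elementarity it holds for all $\bar b$ in $\mathbb M$.

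*Part 2.* Suppose that such sequences exist, and let $M$ contain the parameters of all $\rho_n$. By saturation, some $S\in Z$ satisfies every formula over $M$ that holds of all but finitely many $S_n$. Then $S$ grants no $\rho_m$.

The formula $\exists\lambda'\,\theta_S$ holds of some $S_n$, since otherwise its negation would hold of $S$. Take a tuple granting $\rho_n$ in $S_n$. Its own subtuples witness the demands of $\rho_n$. By $(*)$, $S$ grants $\rho_n$, a contradiction. ∎

The following *replacement procedure* deals with demands that span several parts of a tree. Divide the indices of $\bar x$ into groups $I_1,\dots,I_m$, and fix a witness $\bar w^\delta$ for each $\delta\in\Delta$. We choose new tuples $\bar x'_1,\dots,\bar x'_m$ for the groups in turn. Before step $j$, each $\delta$ is true when its indices in earlier groups are read in the new tuples and its other indices are read in $\bar w^\delta$.

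At step $j$, take the demands that use an index of $I_j$ and turn all their other arguments into parameters, using these values. This gives a set $\Delta_j$ of demands on $I_j$, each met by the corresponding part of its witness. Any tuple $\bar x'_j$ meeting all of $\Delta_j$ maintains the invariant. At the end, the new tuple meets $\Delta$. The formats of the $\Delta_j$ do not depend on the choices made.

**Lemma 10.** *If the subtrees at the children of the root are tame, then the tree is tame.*

*Proof.* Colour these subtrees uniformly with disjoint sets of colours, and give the root a colour of its own. Group the indices of $\bar x$ into root, left and right. Every witness splits in the same way, into parts with the correct coloured shapes. Run the replacement procedure, keeping the root and using uniformity in each subtree. Each part keeps its shape and its side, so the whole tuple keeps its shape. ∎

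### 5.3 Well-quasi-ordering for data trees

Add to the alphabet a *marked* copy of each tag. A *block* is a tree in which only the root is marked and the subtrees at the children of the root are tame. Blocks are tame by Lemma 10.

A *skeleton* of an unmarked tree $S$ is a nonempty internal set of nodes closed under ancestors. The *kind* of a skeleton node $v$ is the set $H\subseteq\{\mathsf l,\mathsf r\}$ of sides on which it has a child in the skeleton. Its *piece* consists of $v$, marked, and the subtrees at its other children. The pieces partition $S$.

A *stock* $\mathbf Z$ consists of an internal set $Z_H$ of blocks for each of the four kinds. A tree with a skeleton is *built from* $\mathbf Z$ if every piece of kind $H$ belongs to $Z_H$. The subtree at any skeleton node is then built from $\mathbf Z$ too.

**Proposition 11.** *Every unmarked tree is tame.*

*Proof.* Taking all nodes as the skeleton shows that every unmarked tree is built from a stock of one-node blocks. We show by induction on $\mathbf Z$ that all trees built from $\mathbf Z$ are tame.

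List the kinds as $\{\mathsf l,\mathsf r\},\{\mathsf l\},\{\mathsf r\},\emptyset$. Say that $\mathbf Z'$ is smaller than $\mathbf Z$ if, at the first kind $H$ where they differ, $Z'_H$ is obtained from $Z_H$ by removing all members that grant one request. This relation is well-founded. Along a descending sequence, Lemma 9(2) lets the first component change only finitely often. After that the same applies to the second component, and so on.

Fix $\mathbf Z$. For a finite set $\Pi$ of formats, we define when a tree built from $\mathbf Z$ is *$k$-rich*. Every such tree is $0$-rich. It is $(k+1)$-rich if:

> for every kind $H$ and every request $\rho$ with format in $\Pi$ that is granted by some member of $Z_H$, the tree has a skeleton node of kind $H$ whose piece grants $\rho$ and whose children in the skeleton all have $k$-rich subtrees.

For fixed $\Pi$ and $k$, this is a first-order property. Let $S$ be built from $\mathbf Z$.

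**Case 1: $S$ is not $k$-rich, for some $\Pi$ and $k$.** Fix this $\Pi$. We prove by induction on $k$ that every tree built from $\mathbf Z$ that is not $k$-rich is tame. For $k=0$ there is nothing to prove.

Let the tree fail to be $(k+1)$-rich because of $H$ and $\rho$. Every skeleton node of kind $H$ whose piece grants $\rho$ has a skeleton child whose subtree is not $k$-rich. By the inner induction, that subtree is tame. Choose the leftmost such child at each of these nodes, and remove all the chosen subtrees from the skeleton. The result is internal and is again a skeleton.

A remaining skeleton node that lost a child now has a kind properly contained in $H$. Its piece has gained a tame subtree, so it is still a block. Every other remaining node keeps its kind and its piece. In particular, no remaining piece of kind $H$ grants $\rho$.

Remove from $Z_H$ the members that grant $\rho$; there is at least one. Add the enlarged pieces to the sets of their new kinds, which come later in the list. This gives a smaller stock from which the tree is built. By the outer induction, the tree is tame.

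**Case 2: $S$ is $k$-rich for all $\Pi$ and $k$.** By Lemma 9(1), each $Z_H$ has a uniform colouring. Colour a node of $S$ by its colour in its piece, the kind of that piece, and a bit saying whether it is in the skeleton. We show that this colouring is uniform.

Let $z$ be the lowest common ancestor of nodes $x,y$. They lie in the same piece exactly when either $z$ is outside the skeleton, or each of $x,y$ equals $z$ or lies on a side of $z$ outside the kind of $z$. So the coloured shape of a tuple determines its division among pieces, the kinds of these pieces, and the coloured shape of each part within its piece.

Let each demand of $\Delta$ have a witness at $\bar x$. By extending $\bar x$, we may assume that it is closed under lowest common ancestors and contains the root of every piece it meets. List these roots as $v_1,\dots,v_m$, with ancestors first. They are closed under lowest common ancestors, so they form a finite binary tree $V$. Let $H_j$ be the kind of $v_j$, and let $I_j$ be the group of indices in its piece.

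Run the replacement procedure. At step $j$, let $\rho_j$ consist of $\Delta_j$ and the shape of the $j$th part of $\bar x$ within its piece. By what we observed about coloured shapes, the relevant part of each witness is a witness in a member of $Z_{H_j}$. By uniformity, some member of $Z_{H_j}$ grants $\rho_j$. We must find such a piece at the right place in $S$.

Let $\Pi$ consist of the formats of $\rho_1,\dots,\rho_m$, which are known in advance. Since $S$ is $m$-rich, it has a skeleton node $v'_1$ of kind $H_1$ whose piece grants $\rho_1$ and whose skeleton children have $(m-1)$-rich subtrees.

Suppose that $v_j$ has depth $d\ge1$ in $V$ and is the child of $v_i$ on side $s$. Then $s\in H_i$. By the choice of $v'_i$, its subtree on side $s$ is $(m-d)$-rich, and $m-d\geq1$. In that subtree choose a skeleton node $v'_j$ of kind $H_j$ whose piece grants $\rho_j$ and whose skeleton children have $(m-d-1)$-rich subtrees. At every step, let $\bar x'_j$ be a granting tuple in the chosen piece.

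The resulting tuple meets $\Delta$. Each part keeps its shape, and the mark forces $v_j$ to be replaced by $v'_j$. The nodes $v'_j$ have the same kinds and relative positions as the $v_j$. So the resulting tuple has the shape of $\bar x$. ∎

*Proof of Theorem 6.* Let $\mathbb D$ be disequational, and let $T_0,T_1,\dots$ be ordinary unranked trees with a tag and a value at every node. Data trees reduce to this case by using a dummy tag and a dummy value. Record in the tags which node is the root.

Order siblings arbitrarily, and encode $T_n$ as a binary tree $S_n$: the left child is the first child, and the right child is the next sibling. Then $u$ is a proper ancestor of $v$ in $T_n$ exactly when $v$ is a left descendant of $u$ in $S_n$.

By saturation, an internal set of unmarked trees contains all the $S_n$. Its members are tame by Proposition 11. Let $\rho_n$ consist of the shape of a tuple listing all nodes of $S_n$, and all parameter-free demands that this tuple meets. By Lemma 9(2), $S_n$ grants $\rho_m$ for some $m<n$. The granting tuple gives $T_m\preceq T_n$.

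Conversely, suppose that $\mathbb D$ is not disequational. For each $p\geq2$, take names $n_0,\dots,n_{p-1}$ satisfying (1). Let $C_p$ have the records $link(n_i,n_{i+1\bmod p})$. An embedding of $C_p$ into $C_q$ preserves $\approx$, so it sends consecutive links to consecutive links. Going once around the cycle shows that $q$ divides $p$. Hence $C_p\not\preceq C_q$ for $p<q$. ∎

## 6 Systems that start without data

Proposition 2 uses negation in the initial set. When a system must create all its data itself, some further domains become decidable.

Two domains with the same test symbols are *equivalent* if the same conjunctions of tests are satisfiable in both. This means that every finite subset of either has a map to the other that preserves tests. An *inequality domain* has universe $\{1,\dots,k\}\times\mathbb N$, and its tests are defined by positive combinations of $x\neq y$ and "$x$ has first component $i$". Such a domain is effective, and it is disequational by Proposition 1.

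**Lemma 12.** *Every disequational domain is equivalent to an inequality domain.*

*Proof.* Call a subset of $D$ *basic* if it is defined by one atom, with one possibly repeated variable and with parameters. Call a nonempty set $X\subseteq D$ *irreducible* if any finitely many basic sets that each meet $X$ have a common point in $X$.

If $X$ is nonempty and not irreducible, it is a finite union of proper subsets $X\setminus U$ with $U$ basic. Split $D$ repeatedly in this way. An infinite branch would give basic sets $U_j$ and points $a_j\in U_j\setminus\bigcup_{i<j}U_i$. Infinitely many $U_j$ would have the same format, giving an infinite staircase. By König's lemma, $D$ is a finite union of irreducible sets $D_1,\dots,D_k$.

Define $\mathbb E$ on $\{1,\dots,k\}\times\mathbb N$ as follows. The test $R(e_1,\dots,e_r)$ holds if $R(g(e_1),\dots,g(e_r))$ holds in $\mathbb D$ for some map $g$ with $g(i,n)\in D_i$. This depends only on the first components and on the equalities among the $e_j$. It remains true when equal arguments are made distinct. So $\mathbb E$ is an inequality domain.

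A finite subset of $D$ maps to $\mathbb E$ by any injection that sends each $d$ to some $(i,n)$ with $d\in D_i$. Conversely, take a finite subset of $\mathbb E$, and choose a map $g$ for each atom true in it. Treat its elements $e=(i,n)$ one at a time. By irreducibility, the values $g(e)$ of all the chosen maps can be replaced by one element of $D_i$ while keeping all the atoms true. At the end, the maps agree on the subset and preserve all tests. ∎

**Theorem 13.** *Consider pattern reachability for positive DTPRS of bounded depth over $\mathbb D$, from a given tree without data.*

1. *It is decidable if $\mathbb D$ is equivalent to an inequality domain.*
2. *If $\mathbb D$ is ω-categorical or closed under complement, it is undecidable otherwise.*

*Proof.* Equivalent domains give the same answers. Indeed, map the pool of an initial tree to the other domain, preserving tests. The identity on nodes is then an embedding. The proof of Proposition 7 does not require the two trees to have the same domain, so runs, matchings of $P$ and depth bounds transfer. Part 1 now follows from Theorem 4.

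By Bodirsky's theorem [4], every ω-categorical domain has homomorphisms to and from a core in the sense of Section 4. So in part 2 we may assume that $\mathbb D$ is a core or closed under complement. By Lemma 12 it is not disequational, and Theorem 3 applies. ∎

For bounded depth, the two classifications give the following table. The tests $=$ and $\le$, each taken alone, are equivalent to a test that is always true.

| Tests | From a set $\mathit{Init}$ | From a tree without data |
|---|---|---|
| $\neq$ on $\mathbb N$ | decidable | decidable |
| finitely many $p(\bar x)\neq0$ on $\mathbb R$, with $p\in\mathbb Q[\bar x]$ | decidable | decidable |
| $=$ on $\mathbb N$, or $\le$ on $\mathbb Q$ | undecidable | decidable |
| $=$ and $\neq$ on $\mathbb N$, or $<$ on $\mathbb Q$ | undecidable | undecidable |

Finally, we complete the answer to the suggestion of [11] for termination.

**Proposition 14.** *Termination from a given data tree is decidable for positive DTPRS of bounded depth over $(\mathbb N,\neq)$.*

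*Proof.* Use the depth-preserving order, without a pool. The proof of Proposition 7 still works if the step from $T'$ gives distinct fresh values to its new variables, because such values satisfy all required inequalities. So there is an infinite run if and only if there is one that always chooses fresh values.

These runs branch finitely, up to renaming of values. Unfold them, and stop a branch at a tree that is above an earlier tree on the branch. By Theorem 6 and König's lemma, the unfolding is finite. If some branch was stopped in this way, its final segment can be repeated forever by compatibility. Otherwise all runs are finite. ∎

## 7 Conclusion

For positive rewriting of bounded depth over an effective domain, with the initial sets of [11], three properties coincide: pattern reachability is decidable without a path bound, data trees are well-quasi-ordered, and every test is a disequation. For the data of [11], the path bound is therefore needed only for values that are tested for equality.

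The proof of Theorem 6 uses compactness and gives no complexity bound. Our rules copy and test values but do not compute with them, so domains with function symbols are not covered. We also do not know whether Theorem 13(2) holds for all domains.

## References

[1] P. A. Abdulla, K. Čerāns, B. Jonsson, Y.-K. Tsay. General decidability theorems for infinite-state systems. *LICS*, 1996.

[2] S. Abiteboul, L. Segoufin, V. Vianu. Static analysis of Active XML systems. *PODS*, 2008.

[3] A. R. Balasubramanian, F. Schmidt. The complexity of nested reset counter systems. *LICS*, 2026. arXiv:2605.14850.

[4] M. Bodirsky. Cores of countably categorical structures. *Logical Methods in Computer Science* 3(1), 2007.

[5] C. C. Chang, H. J. Keisler. *Model Theory*, third edition. North-Holland, 1990.

[6] D. E. Cohen. On the laws of a metabelian variety. *Journal of Algebra* 5, 1967.

[7] C. David. Complexity of data tree patterns over XML documents. *MFCS*, 2008.

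[8] G. Ding. Subgraphs and well-quasi-ordering. *Journal of Graph Theory* 16, 1992.

[9] G. Fabiański, M. Pilipczuk, S. Siebertz, S. Toruńczyk. Progressive algorithms for domination and independence. *STACS*, 2019.

[10] A. Finkel, Ph. Schnoebelen. Well-structured transition systems everywhere! *Theoretical Computer Science* 256, 2001.

[11] B. Genest, A. Muscholl, Z. Wu. Verifying recursive active documents with positive data tree rewriting. arXiv:1003.1010, 2010.

[12] A. Ghosh, S. Lasota. Equivariant ideals of polynomials. *LICS*, 2024. arXiv:2402.17604.

[13] A. Ghosh, A. Lopez. Computability of equivariant Gröbner bases. arXiv:2507.08990, 2025.

[14] J. Goubault-Larrecq. A constructive proof of the topological Kruskal theorem. *MFCS*, 2013.

[15] G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 1952.

[16] J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Transactions of the AMS* 95, 1960.

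[17] S. Lasota. Decidability border for Petri nets with data: WQO dichotomy conjecture. *Petri Nets*, 2016.

[18] S. Lasota, R. Piórkowski. WQO dichotomy for 3-graphs. *FoSSaCS*, 2018. arXiv:1802.07612.

[19] R. Meyer. On boundedness in depth in the π-calculus. *IFIP TCS*, 2008.

[20] M. Müller-Olm, H. Seidl. Computing polynomial program invariants. *Information Processing Letters* 91, 2004.

[21] A. Pillay, G. Srour. Closed sets and chain conditions in stable theories. *Journal of Symbolic Logic* 49, 1984.
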